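\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{url}
\usepackage{epigraph}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\Var{\mathbf{Var}}
\def\Cov{\mathbf{Cov}}
\def\RR{\mathbb{R}}
\def\op{\mathrm{op}}
\def\tr{\operatorname{tr}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\toP{\overset{\PP}{\longrightarrow}}
\def\toD{\overset{d}{\longrightarrow}}

\begin{document}

\title{\bf A Sharper Space Oddity:\\ Random Subspaces and the Vertices of a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bar and Pozdnyakov found how large the balls at the vertices of $[-1,1]^n$ must be to catch a random
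line through the origin: the critical radius is $\sqrt{(1-2/\pi)n}$, and the transition has a normal
profile of constant width. We extend their theorem from lines to random subspaces of dimension $k$.
For fixed $k$, the profile is given by the maximum of a Gaussian field on a sphere. If $k\to\infty$ and
$k/n\to0$, the critical radius is $\sqrt{(1-2/\pi)n}-(\kappa+o(1))\sqrt k$, with an explicit constant
$\kappa\approx0.5766$. For all $2\le k\le n-1$, the width of the transition is $O(1/\sqrt{\log k})$.
As a result, the width tends to zero if and only if $k\to\infty$. The bound on the width comes from a
Poincar\'e inequality for symmetric functions of a Gaussian matrix.
\end{abstract}

\noindent%
{\it Keywords:} Dvoretzky's Theorem, Random Subspace, Sharp Threshold, Spherical Spin Glass,
Superconcentration.

\section{Introduction: A Transition That Stays Blurred}

\epigraph{{\it Upward, not Northward.}}{Edwin A. Abbott, {\it Flatland}}

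Abbott's Square repeats these words so as not to forget that there is one more direction to look in.
We take his advice in a problem that was posed for a single direction.

Place a ball of radius $r$ at each of the $2^n$ vertices of the cube $[-1,1]^n$, and draw a uniformly
random line through the origin. Does it hit a ball? Put
$$\rho_n=\sqrt{\Big(1-\frac2\pi\Big)n},\qquad \sigma=\sqrt{\frac{2(\pi-3)}{\pi(\pi-2)}}\approx0.28 .$$
\citet[Corollary 2]{BP} proved that for $r=\rho_n+z\sigma$ the probability of a hit tends to $\Phi(z)$,
where $\Phi$ is the standard normal distribution function. So there is a window of radii around
$\rho_n$ in which the outcome is left to chance, and raising $n$ does not narrow it.

Their theorem is a limit theorem for the $\ell_1$ norm of a random unit vector, and a good deal more is
known about that random variable. \citet{KPT1,KPT2} proved central limit theorems together with moderate
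and large deviation principles for such norms. \citet{JP} gave Berry--Esseen bounds, and
\citet{Kaufmann} obtained sharp large deviation estimates. In our picture, all of these refinements
concern a line.

What happens to a plane, or to a subspace of dimension $\sqrt n$? A larger subspace is easier to catch,
so the critical radius should go down, and we will compute by how much. Something less expected happens
as well: as the dimension of the subspace grows, the window closes.

\section{A Wider Question}\label{sec:question}

Let $1\le k\le n-1$, and let $V$ be a uniformly distributed $k$-dimensional linear subspace of $\RR^n$.
Define
$$D=D_{n,k}=\min_{\bv\in\{-1,1\}^n}\mathrm{dist}(\bv,V),\qquad p_{n,k}(r)=\PP(D\le r).$$
Thus $p_{n,k}(r)$ is the probability that $V$ meets at least one of the balls. Our answer, which is stated
formally in Theorem~\ref{main}, has three parts.
\begin{itemize}
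\item If $k$ is fixed, then $D-\rho_n$ has a nondegenerate limit law, given by the maximum of a
Gaussian field on the unit sphere of $\RR^k$.
\item If $k\to\infty$ and $k/n\to0$, then $(\rho_n-D)/\sqrt k\toP\kappa\approx0.5766$. The constant is an
elementary function of the root of one elementary equation.
\item For all $2\le k\le n-1$, the fluctuations of $D$ about its mean are $O(1/\sqrt{\log k})$.
\end{itemize}
The first part is the natural functional version of the result for lines. The other two are the main
contribution of this paper.

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_1$ for the
$\ell_1$ norm of a vector. For a matrix, $\|\cdot\|_\op$ is the largest singular value and $\|\cdot\|_*$ is
the sum of the singular values. The unit sphere of $\RR^k$ is $\mathbb S_k$. The letter $C$ denotes
positive absolute constants, and $Z$ is a standard normal random variable.

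The first step is to remove the $2^n$ vertices from the problem.

\begin{prop}\label{geometry}
Let $L=\max\{\|\bx\|_1:\bx\in V,\ \|\bx\|=1\}$. Then $D^2=n-L^2$.
\end{prop}
\begin{proof}
The projection of a vertex $\bv$ on $V$ has length $\max_\bx\bv\cdot\bx$, where $\bx$ runs over the unit
vectors of $V$. For each $\bx$ we have $\max_\bv\bv\cdot\bx=\|\bx\|_1$. Hence the longest projection has
length $L$, and the claim follows from $\|\bv\|^2=n$.
\end{proof}

This identity ties our question to two bodies of work. The first is the random version of Dvoretzky's
theorem \citep{Milman,Gordon}, which \citet{PVZ} studied in detail for the $\ell_p$ norms. It gives
$L=\sqrt{2n/\pi}+O(\sqrt k)$ with high probability when $k$ is large. For $k=o(n)$ this locates $D$ at
$\rho_n+O(\sqrt k)$, but it does not identify the second term.

The second is the theory of spin glasses, because $L^2$ is the maximum over $\{-1,1\}^n$ of a quadratic form
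with a rotation invariant random matrix. A recent preprint \citep{OpenAI} gives a variational formula for
the limit of such a maximum divided by $n$. For us this determines $D$ to within $o(\sqrt n)$ when $k$ is
proportional to $n$. That precision shows neither the second term for $k=o(n)$ nor the width of the window,
and we do not use the formula. As for the width, the usual concentration inequality for Lipschitz
functions of a random subspace gives $O(1)$, the same order as for a line.

\section{A Gaussian Landscape}\label{sec:landscape}

Put $\mu=\EE|Z|=\sqrt{2/\pi}$ and
$$c=\frac{\mu^2}{\sqrt{1-\mu^2}}=\frac{2}{\sqrt{\pi(\pi-2)}} .$$
The function that governs our problem is
$$\zeta(q)=\sqrt{1-q^2}+q\arcsin q-1-\frac{q^2}{2},\qquad -1\le q\le1 .$$
Its derivatives are
$$\zeta'(q)=\arcsin q-q,\qquad \zeta''(q)=\frac1{\sqrt{1-q^2}}-1=\frac{q^2}2+\frac{3q^4}8+\cdots .$$
Therefore $\zeta(q)=\sum_{j\ge2}a_jq^{2j}$ with all $a_j>0$, and there is a centered Gaussian field $H$ on
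$\mathbb S_k$ with
$$\EE H(\bu)H(\bu')=\zeta(\bu\cdot\bu').$$
Since $\zeta$ is convex,
\begin{equation}\label{increments}
\EE\big(H(\bu)-H(\bu')\big)^2\le 2\zeta'(1)(1-\bu\cdot\bu')=\zeta'(1)\|\bu-\bu'\|^2 ,
\end{equation}
so we may take $H$ continuous. Let $M_k=\max_{\mathbb S_k}H$.

We now show that $D$ behaves like $\rho_n-cM_k$. The proof uses Lindeberg's replacement method with a
smoothed maximum, as in \citet{Chatterjee05} and \citet{CCKa}. What matters for us is that the error is
$o(\sqrt k)$ in the whole range $k=o(n)$.

\begin{prop}\label{approx}
For all $1\le k\le n-1$ and every $1$-Lipschitz function $f:\RR\to\RR$,
$$\big|\EE f(D)-\EE f(\rho_n-cM_k)\big|\le C\sqrt k\,\Big(\frac kn\Big)^{1/6}\log^{2/3}\frac{3n}{k}.$$
\end{prop}
\begin{proof}
Let $m=k\log(3n/k)$. Then $k\le m\le2n$, and the claimed bound is $Cm^{2/3}n^{-1/6}$.

{\it Step 1: linearization.} Take $V$ to be the column space of an $n\times k$ matrix $G$ with independent
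standard normal entries and rows $\bg_1,\dots,\bg_n$. For $\bu\in\mathbb S_k$ let
$$A(\bu)=\frac1n\sum_{i=1}^n|\bg_i\cdot\bu|-\mu,\qquad B(\bu)=\frac1n\sum_{i=1}^n(\bg_i\cdot\bu)^2-1,$$
and let $\delta$ be the maximum of $|A|$ and $|B|$ over $\mathbb S_k$. Because
$\big||\bg_i\cdot\bu|-|\bg_i\cdot\bu'|\big|\le|\bg_i\cdot(\bu-\bu')|$, the increments of $\sqrt nA$ have
sub-Gaussian norm at most $C\|\bu-\bu'\|$. Its values have sub-Gaussian norm at most $C$. Also,
$\max|B|=\|G^TG/n-I\|_\op$. Dudley's inequality and the standard bound for sample covariance matrices
\citep[Theorems 8.1.6 and 4.6.1]{Vershynin} therefore give
\begin{equation}\label{delta}
\EE\delta^2\le Ck/n .
\end{equation}
Define
$$h(x)=\frac{|x|}\mu-\frac{1+x^2}2,\qquad
X(\bu)=\frac1{\sqrt n}\sum_{i=1}^nh(\bg_i\cdot\bu)=\sqrt n\Big(\frac{A(\bu)}\mu-\frac{B(\bu)}2\Big).$$
If $\delta$ is below a small absolute constant, Taylor's formula gives, uniformly in $\bu$,
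\begin{equation}\label{ratio}
\frac{\|G\bu\|_1}{\sqrt n\,\|G\bu\|}=\frac{\mu+A(\bu)}{\sqrt{1+B(\bu)}}
=\mu+\frac{\mu X(\bu)}{\sqrt n}+O(\delta^2).
\end{equation}
We maximize over $\bu$, use Proposition~\ref{geometry}, and expand $\sqrt{1-x^2}$ at $x=\mu$ to get
\begin{equation}\label{linear}
\frac{D}{\sqrt n}=\sqrt{1-\mu^2}-\frac{c\max X}{\sqrt n}+O(\delta^2).
\end{equation}
Both formulas remain true for larger $\delta$, since their left sides lie in $[0,1]$ and
$|X|\le2\delta\sqrt n$. By (\ref{delta}) and (\ref{linear}),
$$\EE\big|D-\rho_n+c\max X\big|\le Ck/\sqrt n\le Cm^{2/3}n^{-1/6}.$$
It remains to compare $\max X$ with $\max H$.

{\it Step 2: a finite net.} Let $\epsilon=k/n$, and let $\mathcal N$ be an $\epsilon$-net of $\mathbb S_k$
with at most $(3/\epsilon)^k=e^m$ points. For either of the processes $Y=\sqrt nA$ and $Y=H$, the local form
of Dudley's inequality \citep[Corollary 2.2.8]{VW} gives
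$$\EE\sup_{\|\bu-\bu'\|\le\epsilon}|Y(\bu)-Y(\bu')|\le C\int_0^\epsilon\sqrt{k\log(3/t)}\,dt
\le C\epsilon\sqrt m .$$
Moreover, $|B(\bu)-B(\bu')|\le2\delta\|\bu-\bu'\|$. So restricting $X$ or $H$ to $\mathcal N$ changes its
maximum by at most $C\epsilon\sqrt m\le Cm^{2/3}n^{-1/6}$ in mean absolute value.

{\it Step 3: replacement.} If $Z,Z'$ are jointly normal and standardized, with correlation $q$, then
$$\EE|ZZ'|=\mu^2\big(\sqrt{1-q^2}+q\arcsin q\big),\quad \Cov(|Z|,Z'^2)=\mu q^2,\quad\Cov(Z^2,Z'^2)=2q^2.$$
Hence $\EE h(Z)=0$ and $\EE h(Z)h(Z')=\zeta(q)$. This means that the random vectors
$(h(\bg_i\cdot\bu))_{\bu\in\mathcal N}$ and $(H(\bu))_{\bu\in\mathcal N}$ have the same mean and covariance.

Let $\beta=m^{1/3}n^{1/6}/8$, so that $\beta\le\sqrt n/4$. For $\bx\in\RR^{\mathcal N}$ put
$$S(\bx)=\frac1\beta\log\sum_{\bu\in\mathcal N}e^{\beta x_\bu}.$$
Then $0\le S(\bx)-\max_\bu x_\bu\le m/\beta$. Given a $1$-Lipschitz function $f$, let
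$f_\beta(t)=\EE f(t+Z/\beta)$. It satisfies $|f-f_\beta|\le1/\beta$ and $|f_\beta^{(j)}|\le C\beta^{j-1}$ for
$j=1,2,3$.

Write $\langle\cdot\rangle_\bx$ for the average over $\mathcal N$ with weights proportional to
$e^{\beta x_\bu}$. The $j$-th derivative of $S$ at $\bx$ in a direction $\by$ is $\beta^{j-1}$ times the
$j$-th cumulant of $y_\bu$ under this average. By the chain rule and H\"older's inequality,
\begin{equation}\label{third}
\Big|\frac{d^3}{dt^3}f_\beta\big(S(\bx+t\by)\big)\Big|\le C\beta^2\big\langle|y_\bu|^3\big\rangle_{\bx+t\by}.
\end{equation}
Now let $\mathbf Y$ be either of the two random vectors above. Fix $\bx$ and $0\le t\le n^{-1/2}$, and put
$\lambda=\beta t\le1/4$. Jensen's inequality gives
$$\big\langle|Y_\bu|^3\big\rangle_{\bx+t\mathbf Y}
\le\big\langle|Y_\bu|^3e^{\lambda Y_\bu}\big\rangle_\bx\big\langle e^{-\lambda Y_\bu}\big\rangle_\bx
\le\big\langle(1+Y_\bu^6)e^{|Y_\bu|/2}\big\rangle_\bx .$$
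The right side has expectation at most $C$. This is clear when $Y_\bu$ is normal, and in the other case it
follows from $|h(x)|\le(1+x^2)/2$.

Finally, write $H$ as $n^{-1/2}$ times a sum of $n$ independent copies of itself, and replace the summands of
$X$ by these copies one at a time. In each replacement, condition on the other summands and expand
$f_\beta\circ S$ to the second order, with the remainder in integral form. The terms of order at most two
have equal expectations. By (\ref{third}), the remainders contribute at most $C\beta^2n^{-3/2}$. Altogether,
$$\big|\EE f(\max_{\mathcal N}X)-\EE f(\max_{\mathcal N}H)\big|
\le C\Big(\frac m\beta+\frac{\beta^2}{\sqrt n}\Big)\le Cm^{2/3}n^{-1/6}.$$
The three steps together prove the proposition.
\end{proof}

For $k=1$ the sphere consists of two points, at which $H$ takes the same value. So $cM_1$ is centered normal
with variance $c^2\zeta(1)=\sigma^2$, and we are back at the theorem of Bar and Pozdnyakov.

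\section{The Height of the Highest Peak}\label{sec:peak}

How large is $M_k$ when $k$ is large? In the language of statistical physics, $H$ is a spherical mixed
$p$-spin glass and $M_k$ is its ground state energy. Such energies are known to appear as second terms
elsewhere, for instance in the maximum cut of a sparse random graph \citep{DMS}. Ours can be computed
exactly.

Let $\mathcal C$ be the set of continuous, concave, nonincreasing functions on $[0,1]$ that are positive on
$[0,1)$, and let
$$Q_\eta(\phi)=\frac12\int_0^1\Big(\eta''(t)\phi(t)+\frac1{\phi(t)}\Big)dt,\qquad\phi\in\mathcal C.$$
We use the following theorem of \citet[Theorem 1]{ChenSen}; see also \citet{JT}. Let $\eta$ be a nonzero
polynomial with nonnegative coefficients and $\eta(0)=\eta'(0)=0$. If $H_\eta$ is the centered Gaussian field
on $\mathbb S_k$ with covariance $\eta(\bu\cdot\bu')$, then
\begin{equation}\label{parisi}
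\lim_{k\to\infty}\frac{\EE\max H_\eta}{\sqrt k}=\inf_{\phi\in\mathcal C}Q_\eta(\phi).
\end{equation}
Chen and Sen parametrize $\phi$ by $\phi(0)$ and $-\phi'$, and they require $\phi(1)>0$. This gives the same
infimum, because we can add a small constant to $\phi$.

We first solve the variational problem for $\zeta$. Without the concavity constraint, the best choice would be
$w=(\zeta'')^{-1/2}$. As in the two papers just cited, the sign of $w''$ dictates the shape of the true
minimizer.

\begin{prop}\label{variational}
Let $y(q)=q\zeta''(q)/\zeta'(q)$. The equation
\begin{equation}\label{root}
\frac{\zeta(q)}{q\zeta'(q)}=\frac{y(q)\log y(q)-y(q)+1}{(y(q)-1)^2}
\end{equation}
has exactly one solution $q$ in $(0,1)$. For this solution, with $y=y(q)$ and $s=\sqrt{1-q^2}$, the minimum of
$Q_\zeta$ over $\mathcal C$ equals
\begin{equation}\label{estar}
e_*=q\sqrt{\frac{1-s}{s}}\;\frac{\log y}{y-1}+\sqrt{s(1+s)}-\log\big(\sqrt s+\sqrt{1+s}\big).
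\end{equation}
\end{prop}
\begin{proof}
The power series of $\zeta$ shows that $y(q)\ge3$. As $q\to0$, the left side of (\ref{root}) tends to $1/4$
and the right side to $(3\log3-2)/4>1/4$. As $q\to1$, the left side has a positive limit, while
$y(q)\to\infty$ and the right side tends to $0$. So a solution exists. Let $q$ be any solution.

Consider the affine function $\ell(t)=w(q)\big(y-(y-1)t/q\big)$, which decreases from $yw(q)$ to $w(q)$ on
$[0,q]$, and let
$$\Delta(t)=\zeta''(t)-\ell(t)^{-2},\qquad0\le t\le q.$$
Since $\int_0^t\ell^{-2}=t/(\ell(0)\ell(t))$ and $yw(q)^2=q/\zeta'(q)$, we have
$$\int_0^q\Delta(t)\,dt=\zeta'(q)-\frac{q}{yw(q)^2}=0$$
and
$$\int_0^q(q-t)\Delta(t)\,dt=\zeta(q)-q\zeta'(q)\int_0^1\frac{x\,dx}{y-(y-1)x}=0 .$$
The last equality is (\ref{root}). Thus $\Delta$ is orthogonal to every affine function on $[0,q]$. It is
continuous and $\Delta(0)<0$, so it must change sign at least twice in $(0,q)$.

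On $(0,q]$ the sign of $\Delta$ is that of $\ell-w$. With $x=\sqrt{1-t^2}$, differentiation gives
$$4\zeta''(t)^{5/2}w''(t)=3\zeta'''(t)^2-2\zeta''(t)\zeta''''(t)=\frac{(1-x)(4x^2+3x-3)}{x^6}.$$
So $w''$ has exactly one zero $t_0$ in $(0,1)$, and it is negative on $(t_0,1)$. By Rolle's theorem, $\ell-w$
has at most three zeros in $(0,1)$. One of them is $q$. Hence the zeros are $t_1<t_2<q$, we have $t_0<q$, and
the signs of $\Delta$ on $(0,t_1)$, $(t_1,t_2)$, $(t_2,q)$ are $-,+,-$. In particular, $\ell<w$ just to the
left of $q$, so $\ell'(q)\ge w'(q)$. It follows that
$$\phi_*(t)=\begin{cases}\ell(t),&0\le t\le q,\\ w(t),&q\le t\le1,\end{cases}$$
belongs to $\mathcal C$, where $w(1)=0$.

Take any $\phi\in\mathcal C$, and let $\chi$ be the affine function that agrees with $\phi$ at $t_1$ and
$t_2$. By concavity, $\phi-\chi$ is nonnegative between these points and nonpositive outside. Therefore
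$$\int_0^1(\zeta''-\phi_*^{-2})\,\phi=\int_0^q\Delta\,\phi=\int_0^q\Delta\,(\phi-\chi)\ge0 ,$$
and so
$$Q_\zeta(\phi)\ge\frac12\int_0^1\Big(\frac{\phi}{\phi_*^2}+\frac1\phi\Big)\ge\int_0^1\frac1{\phi_*}.$$
Equality holds throughout if and only if $\phi=\phi_*$. Thus $\phi_*$ is the unique minimizer. It determines
$q$, since $[0,q]$ is the longest initial interval on which it is affine. Hence $q$ is unique as well. Finally,
$$\int_0^q\frac{dt}{\ell(t)}=\frac{q\log y}{w(q)(y-1)},\qquad
\int_q^1\frac{dt}{w(t)}=\int_0^s\sqrt{\frac{x}{1+x}}\,dx ,$$
and the sum of these two integrals is (\ref{estar}).
\end{proof}

Solving (\ref{root}) numerically, we find
$$q\approx0.9864,\qquad e_*\approx0.5459,\qquad \kappa:=c\,e_*\approx0.5766 .$$
No proof below depends on these decimal values.

We cannot put $\eta=\zeta$ in (\ref{parisi}) directly, since $\zeta$ is not a polynomial and $\zeta''$ is
unbounded. However, $\zeta'(1)$ is finite, and that is enough.

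\begin{prop}\label{height}
As $k\to\infty$, we have $\EE M_k/\sqrt k\to e_*$.
\end{prop}
\begin{proof}
For $J\ge2$ let $\eta_J(t)=\sum_{j=2}^Ja_jt^{2j}$ and $\tau_J=\zeta'(1)-\eta_J'(1)$, so that $\tau_J\to0$.
The field $H$ is distributed as the sum of $H_{\eta_J}$ and an independent centered field with covariance
function $\zeta-\eta_J$. As in (\ref{increments}), the increments of the second field are at most those of
$\sqrt{\tau_J}\,\bg_1\cdot\bu$ in mean square. By the inequalities of Jensen and of Sudakov and Fernique,
$$\EE\max H_{\eta_J}\le\EE M_k\le\EE\max H_{\eta_J}+\sqrt{k\tau_J}.$$
In view of (\ref{parisi}), it suffices to show that $\inf Q_{\eta_J}\to e_*$.

Since $\eta_J''\le\zeta''$, we have $\inf Q_{\eta_J}\le e_*$. For the other direction, every
$\phi\in\mathcal C$ satisfies $\phi(t)\ge(1-t)\phi(0)$, and $\eta_J''(t)\ge t^2/2$. Hence
$Q_{\eta_J}(\phi)\ge\phi(0)/48$, and
$$e_*\le Q_\zeta(\phi)\le Q_{\eta_J}(\phi)+\tfrac12\phi(0)\tau_J\le(1+24\tau_J)\,Q_{\eta_J}(\phi).$$
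Taking the infimum over $\phi$ and letting $J\to\infty$ finishes the proof.
\end{proof}

\section{More Than Concentration of Measure}\label{sec:super}

We now know where the transition takes place when $k=o(n)$. How wide is it? A random variable that fluctuates
less than the general concentration inequalities allow is called superconcentrated \citep{Chatterjee14}.
\citet{ChenSen} used their variational formula to prove this property for the ground state energy of even
spherical spin glasses with rapidly decaying coefficients and no external field. We cannot pass from such a
result to $D$ for all $k$, because the error bound in Proposition~\ref{approx} is usually much larger than $1$.

We use symmetry instead. The Gaussian Poincar\'e inequality says that $\Var F(G)\le\EE\|\nabla F(G)\|^2$. When
the gradient has rank one, its norms $\|\cdot\|$ and $\|\cdot\|_*$ coincide, and the next proposition gains a
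logarithm.

\begin{prop}\label{poincare}
Let $2\le k\le n$, and let $G$ be an $n\times k$ matrix with independent standard normal entries. Suppose that
$F(G)$ and its weak gradient $\nabla F(G)$ are square integrable. Suppose also that $F$ does not change when
we permute the rows, permute the columns, or change the sign of a row or of a column. Then
$$\Var F(G)\le\frac{6}{\log k}\,\EE\|\nabla F(G)\|_*^2 .$$
\end{prop}

The ingredients of the proof have a history. \citet{Talagrand} gained a logarithm by showing that little weight
lies in low degrees. \citet{FK} derived sharp thresholds from symmetry, and \citet{BC} used invariance to
improve variance bounds. The size of a matrix of Gaussian polynomials is controlled by rearrangements of its
coefficients into matrices; see \citet{BLNH}. We bound these rearrangements by showing that their singular
values have high multiplicity, a device familiar from \citet{SX}. The facts about Wiener chaos that we use,
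namely the diagram formula and hypercontractivity, can be found in \citet{Janson}.

\begin{proof}
Let $K=\EE\|\nabla F\|_*^2$. Let $F_d$ be the component of $F$ in the $d$-th Wiener chaos, and put
$\omega_d=\EE\|\nabla F_d\|^2=d\,\EE F_d^2$. Then
\begin{equation}\label{chaos}
\Var F=\sum_{d\ge1}\frac{\omega_d}d,\qquad\sum_{d\ge1}\omega_d=\EE\|\nabla F\|^2\le K .
\end{equation}
We will show that
\begin{equation}\label{low}
\omega_d\le\frac{3^{d-1}}{\sqrt k}\,K\qquad\text{for }1\le d<k .
\end{equation}

Fix such a $d$, and let $p=d-1$ and $\mathcal H=\RR^n\otimes\RR^k$. We can write $F_d=I_d(T)$ for a unique
symmetric tensor $T\in\mathcal H^{\otimes d}$, where the multiple Wiener integral is normalized by
$\EE I_d(T)^2=d!\,\|T\|^2$. We call the factors $\mathcal H$ {\it slots}. Orthogonal changes of variables
commute with the projection on each chaos. So $T$ is invariant under signed permutations of the rows and of the
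columns, acting on all slots at once.

Let $U=d\cdot T$, and index its first slot by $(i,a)$, where $i\le n$ and $a\le k$. The entries of the matrix
$\Gamma=\nabla F_d$ are $\Gamma_{ia}=I_p(U_{ia})$, and $\omega_d=p!\,\|U\|^2$.

{\it Step 1: a parity argument.} For $0\le\alpha\le p$, arrange the entries of $U$ in a matrix $W_\alpha$ as
follows. Its rows are indexed by $a$ together with $\alpha$ of the last $p$ slots. Its columns are indexed by
$i$ together with the other $p-\alpha$ slots. We claim that
\begin{equation}\label{flat}
\|W_\alpha\|_\op^2\le\|U\|^2/k .
\end{equation}
The matrix $W_\alpha W_\alpha^T$ acts on $\RR^k\otimes\mathcal H^{\otimes\alpha}$. By the invariance of $U$, it
commutes with both groups of signed permutations, so these groups preserve its top eigenspace $\mathcal E$.

The space $\RR^k\otimes\mathcal H^{\otimes\alpha}$ has $\alpha$ factors $\RR^n$ and $\alpha+1$ factors $\RR^k$.
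One of these two counts is odd. Let $\nu\in\{n,k\}$ be the dimension of the corresponding factors, and consider
the signed permutations of these factors. A sign change $(\epsilon_1,\dots,\epsilon_\nu)$ multiplies a standard
basis tensor by $\prod_{j\in S}\epsilon_j$, where $S$ is the set of values that occur an odd number of times
among its indices in these factors. The size of $S$ is odd and at most $d$, so $1\le|S|\le\nu-1$.

The sign changes are commuting involutions. Hence $\mathcal E$ is a direct sum of their joint eigenspaces, each
labeled by such a set $S$. A permutation $\pi$ maps the eigenspace labeled $S$ onto the one labeled $\pi(S)$.
Therefore, if $S$ is any label that occurs,
$$\dim\mathcal E\ge\binom{\nu}{|S|}\ge\nu\ge k .$$
Since $W_\alpha W_\alpha^T$ is positive semidefinite with trace $\|U\|^2$, this proves (\ref{flat}).

{\it Step 2: a fourth moment.} We have
$$\EE\tr(\Gamma\Gamma^T)^2=\sum_{i,j,a,b}\EE\big[I_p(U_{ia})I_p(U_{ja})I_p(U_{jb})I_p(U_{ib})\big].$$
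By the diagram formula, this is a sum of contractions of four copies of $U$. There is one term for each
pairing of the $4p$ slots in which no pair lies within a single copy. The number of these pairings is the fourth
moment of the $p$-th monic Hermite polynomial of $Z$. By hypercontractivity, it is at most $9^p(p!)^2$.

Consider one pairing, and suppose that $\alpha$ of its pairs join the first two copies. Then $2(p-\alpha)$ pairs
join the first two copies to the last two, and so exactly $\alpha$ pairs join the last two copies. Summing over
$a$ and the first $\alpha$ pairs produces the array $W_\alpha^TW_\alpha$. Summing over $b$ and the last $\alpha$
pairs produces the same array. The remaining sum is the inner product of these two arrays, after a permutation
of the indices. By the Cauchy--Schwarz inequality and (\ref{flat}), its absolute value is at most
$$\|W_\alpha^TW_\alpha\|^2\le\|W_\alpha\|_\op^2\,\|U\|^2\le\|U\|^4/k .$$
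Thus $\EE\|\Gamma\|_\op^4\le9^p\omega_d^2/k$, and so $\EE\|\Gamma\|_\op^2\le3^p\omega_d/\sqrt k$.

{\it Step 3: duality.} The matrix $\Gamma$ is the component of $\nabla F$ in the $p$-th chaos. Consequently,
$$\omega_d^2=\big(\EE\tr(\Gamma^T\nabla F)\big)^2\le\big(\EE\,\|\nabla F\|_*\|\Gamma\|_\op\big)^2
\le K\,\frac{3^p\omega_d}{\sqrt k},$$
which is (\ref{low}). Now split the first sum in (\ref{chaos}) after $d_0=\lfloor\log k/(4\log3)\rfloor<k$. We
obtain
$$\Var F\le K\Big(\frac{3^{d_0}}{\sqrt k}+\frac1{d_0+1}\Big)
\le K\Big(k^{-1/4}+\frac{4\log3}{\log k}\Big)\le\frac{6K}{\log k},$$
because $k^{-1/4}\log k\le4/e$.
\end{proof}

The order $1/\log k$ cannot be improved in this generality. For $n=k$, the function $\max_{i,a}|G_{ia}|$ has
$\|\nabla F\|_*=1$ and variance of order $1/\log k$.

The distance $D$ has the required symmetries, and its gradient has rank one. This gives the following bound.

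\begin{prop}\label{window}
For all $2\le k\le n-1$ and $t\ge0$,
$$\PP\big(|D-\EE D|\ge t\big)\le C\exp\big(-t\sqrt{\log k}/C\big).$$
In particular, $\Var D\le C/\log k$.
\end{prop}
\begin{proof}
Since $0\le D\le\sqrt n$, we may assume that $n$ is larger than any given absolute constant.

{\it Step 1: the case $k\le n-\sqrt n$.} Let $j=\min(k,n-k)$, so that $2\le j\le n/2$ and $j\ge\sqrt k$. Let
$G$ be an $n\times j$ standard Gaussian matrix. We take $V$ to be its column space if $k\le n/2$, and the
orthogonal complement of that space otherwise. Signed permutations of the columns do not change $V$, and
signed permutations of the rows are symmetries of the cube. So $D$, as a function of $G$, has the invariance
required in Proposition~\ref{poincare}.

Let $G^+=(G^TG)^{-1}G^T$ and $P=GG^+$. For a vertex $\bv$, put $\bz=G^+\bv=G^+P\bv$ and $\bb=\bv-P\bv$. The
distance from $\bv$ to $V$ is $\|\bb\|$ in the first case and $\|P\bv\|$ in the second. Since $\bb=\bv-G\bz$
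and $G^T\bb=0$, differentiation with respect to $G$ gives
$$\nabla\|\bb\|^2=-2\,\bb\bz^T=-\nabla\|P\bv\|^2 .$$
Also, $\|\bb\bz^T\|_*\le\|\bb\|\,\|P\bv\|\,\|G^+\|_\op$, and both $\|\bb\|$ and $\|P\bv\|$ are at most $\sqrt n$.
As $D$ is the minimum of finitely many of these distances, we get, almost everywhere,
$$\|\nabla D\|_*\le\sqrt n\,\|G^+\|_\op .$$
This gradient is also the weak gradient. Indeed, $D$ is locally Lipschitz on the matrices of full rank, and
almost every line parallel to a coordinate axis consists of such matrices, since $G$ almost surely keeps full
rank after a row is deleted.

By \citet[Proposition 10.4]{HMT}, for $n-j\ge4$ and $x\ge1$,
$$\PP\Big(\|G^+\|_\op\ge\frac{e\sqrt n}{n-j+1}\,x\Big)\le x^{-(n-j+1)}.$$
It follows that
\begin{equation}\label{inverse}
\EE\|G^+\|_\op^2\le C/n .
\end{equation}
Given $G^TG$, the law of $G$ is invariant under rotations of $\RR^n$. So $V$ is independent of $G^TG$, and $D$
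is independent of $\|G^+\|_\op$. For any smooth function $\psi$, Proposition~\ref{poincare} applied to $\psi(D)$
now gives
$$\Var\,\psi(D)\le\frac{6n}{\log j}\,\EE\|G^+\|_\op^2\;\EE\psi'(D)^2\le\frac{C}{\log k}\,\EE\psi'(D)^2 .$$
A law that satisfies a Poincar\'e inequality with constant $\theta^2$ has tails at most $Ce^{-t/(C\theta)}$
about its mean \citep{GM}. This proves the claim for $k\le n-\sqrt n$.

{\it Step 2: the case $k>n-\sqrt n$.} Here $D$ itself is small. Let $j=\lceil\sqrt n\,\rceil$ and
$D_0=D_{n,n-j}$, realized with an $n\times j$ matrix $G$ as in Step 1. We first show that
\begin{equation}\label{small}
\EE D_0\le C/\sqrt{\log n}.
\end{equation}
We use a crude form of the second moment argument for balancing Gaussian vectors; see \citet{TMR} for much finer
results.

Let $N$ be the number of vertices $\bv$ with $\|G^T\bv\|\le1$. Let $\gamma$ be $(2\pi n)^{-j/2}$ times the volume
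of the unit ball of $\RR^j$. A given vertex is counted with probability between $\gamma e^{-1/(2n)}$ and
$\gamma$. Since $\log(1/\gamma)=O(\sqrt n\log n)$, we have $2^n\gamma\to\infty$.

Take two vertices $\bv'\ne\pm\bv$, and let $R=\bv\cdot\bv'/n$. Then $R^2\le1-1/n$, and by convexity
$-\log(1-R^2)\le2R^2\log n$. Bounding the joint normal density by its value at the origin, we see that both
vertices are counted with probability at most
$$\gamma^2(1-R^2)^{-j/2}\le\gamma^2\exp(jR^2\log n).$$
For two independent uniform vertices, $R$ is an average of $n$ independent signs. Hence
$\EE e^{anR^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. With $a=j(\log n)/n\to0$, we get
$$\EE N^2\le2^{n+1}\gamma+(1+o(1))\,4^n\gamma^2=(1+o(1))(\EE N)^2 .$$
So $\PP(N>0)\to1$. When $N>0$, the identity $P\bv=(G^+)^TG^T\bv$ gives $D_0\le\|G^+\|_\op$. By (\ref{inverse}),
$\PP(D_0\le n^{-1/4})\to1$. Since $\Var D_0\le C/\log n$ by Step 1, Chebyshev's inequality yields (\ref{small}).

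For $k>n-j$ we can choose the two random subspaces nested, so that $0\le D\le D_0$. If $t>2\EE D_0$, then
$|D-\EE D|\ge t$ forces $D\ge t$, and hence $D_0-\EE D_0\ge t/2$. Step 1 bounds the probability of this event.
If $t\le2\EE D_0$, then $t\sqrt{\log k}$ is bounded by (\ref{small}), and the claim holds once $C$ is large
enough.
\end{proof}

\section{The Answer}\label{sec:answer}

We can now put the pieces together. Call the transition {\it sharp} if there are numbers $r_n$ such that
$p_{n,k}(r_n-\epsilon)\to0$ and $p_{n,k}(r_n+\epsilon)\to1$ for every $\epsilon>0$. Note that $\epsilon$ is an
absolute change in the radius, not a relative one.

\begin{thm}\label{main}
Let $1\le k=k_n\le n-1$, and let $p_{n,k}(r)$ be the probability that a uniformly random $k$-dimensional subspace
of $\RR^n$ meets one of the balls of radius $r$ centered at the vertices of $[-1,1]^n$. Let
$\kappa=2e_*/\sqrt{\pi(\pi-2)}$, with $e_*$ given by (\ref{estar}). The following hold as $n\to\infty$.
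\begin{enumerate}
\item If $k$ is fixed, then $p_{n,k}(\rho_n+z)\to\PP(cM_k\ge-z)$ for every $z\in\RR$.
\item If $k\to\infty$ and $k/n\to0$, then
$$\EE D_{n,k}=\sqrt{\Big(1-\frac2\pi\Big)n}-\big(\kappa+o(1)\big)\sqrt k .$$
Moreover, $p_{n,k}(\rho_n-a\sqrt k)$ tends to $1$ for fixed $a<\kappa$ and to $0$ for fixed $a>\kappa$.
\item The transition is sharp if and only if $k\to\infty$. In that case, with no restriction on $k/n$,
$$p_{n,k}(\EE D_{n,k}-\epsilon_n)\to0\quad\text{and}\quad p_{n,k}(\EE D_{n,k}+\epsilon_n)\to1$$
whenever $\epsilon_n\sqrt{\log k}\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
For fixed $k$, Proposition~\ref{approx} gives $D-\rho_n\toD-cM_k$. The maximum of a continuous centered Gaussian
field with constant positive variance on a compact set has no atoms \citep[Theorem 2.1]{CCKb}. This proves the
first statement.

The formula for $\EE D$ follows from Proposition~\ref{height} and from Proposition~\ref{approx} with $f(x)=x$.
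By Proposition~\ref{window}, $(D-\EE D)/\sqrt k\toP0$, which gives the rest of the second statement.

If $k\to\infty$, the third statement follows from Proposition~\ref{window}. Otherwise, $k$ is constant along a
subsequence. Along it, $D-\rho_n$ converges to a law without atoms, so the transition is not sharp.
\end{proof}

The same proof identifies the constant in the random version of Dvoretzky's theorem for the $\ell_1$ norm, when
the distortion is small.

\begin{corr}\label{dvoretzky}
Let $L$ and $L'$ be the maximum and the minimum of $\|\bx\|_1$ over the unit vectors of $V$. If $k\to\infty$ and
$k/n\to0$, then
$$\sqrt{\frac nk}\,\Big(\frac{L}{L'}-1\Big)\toP2e_*\approx1.092 .$$
\end{corr}
\begin{proof}
By (\ref{delta}) and (\ref{ratio}), we have $L=\mu(\sqrt n+\max X)$ and $L'=\mu(\sqrt n-\max(-X))$, up to errors
of mean absolute value $O(k/\sqrt n)=o(\sqrt k)$. Steps 2 and 3 in the proof of Proposition~\ref{approx} apply
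to $-X$ as well as to $X$. Since $\Var M_k\le\zeta(1)$ by Gaussian concentration, Proposition~\ref{height} shows
that $\max X/\sqrt k$ and $\max(-X)/\sqrt k$ both tend to $e_*$ in probability. Taking the ratio completes the
proof.
\end{proof}

\section{Discussion}

For a line, the outcome is decided by one normal random variable. For a subspace it is decided by the highest
peak of a random landscape, whose dimension is that of the subspace. As $k$ grows the peak gets higher, which
lowers the critical radius by about $0.58\sqrt k$ as long as $k=o(n)$. The outcome also becomes more
predictable. For a subspace of dimension $\lfloor\log n\rfloor$, the critical balls have radius of order
$\sqrt n$, and yet for large $n$ a change of one thousandth in the radius turns a nearly certain miss into a
nearly certain hit.

Some questions remain. We have not determined the true order of the width. The logarithm is optimal in
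Proposition~\ref{poincare}, but we do not claim that it is optimal for $D$. The center of the window in the third
part of Theorem~\ref{main} is $\EE D$, and our explicit formula locates it only to within $o(\sqrt k)$. Finally,
when $k/n\to\alpha\in(0,1)$, our bound on the width applies in full, but the formula for the center is only an
expansion for small $\alpha$. By Propositions~\ref{approx} and~\ref{height}, every limit point of
$\EE D/\sqrt n$ is then
$$\sqrt{1-\frac2\pi}-\kappa\sqrt\alpha+O\Big(\alpha^{2/3}\log^{2/3}\frac3\alpha\Big).$$
It would be interesting to know whether the next term can also be found in closed form.

\end{document}
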